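\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\cov{\mathrm{cov}}
\def\var{\mathrm{var}}
\def\M{\textup{\textsf{M}}}

\begin{document}

\title{The Direction of Collider Bias Under Adjustment for Many Binary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the effect of an exposure $X$ on an outcome $Y$ is estimated by standardizing over a list of binary pretreatment covariates, some of which are colliders between unmeasured causes. A rule of thumb predicts the direction of the resulting bias: multiply the signs along each open path, and reverse the sign at each collider. Within a stratum this rule is unreliable, because the sign there depends on interactions. We determine exactly when it is valid for the standardized estimate, assuming only that the unmeasured variables have monotone effects of known sign. The criterion is graphical, necessary and sufficient. It covers any number of covariates, arbitrary interactions, and a class of diagrams that includes every semi-Markovian diagram with pretreatment covariates. Roughly, colliders may lie in parallel but not in series, they must not feed back on the variables around them, and colliders that share a cause of $Y$ must have binary causes. The same conditions sign the bias of saturated logistic regression and of the Mantel--Haenszel odds ratio.\\

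{\it Key words}: Collider bias; Correlation inequality; M-bias; Monotonic effect; Signed DAG; Standardization.
\end{abstract}

\section{Introduction}

{\it M-bias} is the collider bias that arises when an analysis adjusts for a covariate that shares one unmeasured cause with the exposure and another with the outcome. It is the main objection to adjusting for everything measured before treatment (Pearl, 2009; Rubin, 2009). The argument over that practice has largely been conducted on a diagram with one collider. The practice itself involves dozens or hundreds of covariates, and it produces one estimate pooled over their strata. A reader of that estimate would like to know in which direction it errs. The reader may know the signs of the unmeasured effects, but will rarely know how they interact.

For one binary collider, Nguyen, Dafoe and Ogburn (2019) make an observation that is the starting point of this paper. Although the sign of the bias in a given stratum depends on an interaction, two causes that both raise the probability of the collider are negatively associated in at least one stratum, and also after linear regression adjustment. So something about the direction survives arbitrary interactions. Those authors leave open logistic regression, variables with more levels, and structures that combine colliders with confounders.

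Other work signs collider bias by restricting the interactions. Ding and Miratrix (2015) and Pe\~na (2023) use linear models, and Greenland (2003) assumes homogeneous odds ratios. Wellman and Henrion (1993) and Druzdzel and Henrion (1993) use the sign of the multiplicative interaction, whose size Gkatzionis et al.\ (2023) relate to the size of the bias. VanderWeele and Robins (2009) use conditions on sufficient causes, and Jiang and Ding (2017) and Ding, VanderWeele and Robins (2017) use conditions on interaction on several scales. For general signed diagrams, VanderWeele, Hern\'an and Robins (2008) and VanderWeele and Robins (2010) give sufficient conditions for the direction of bias, aimed at confounding paths rather than at paths opened by the adjustment.

In this paper we characterize the diagrams for which the signs of the unmeasured effects alone determine the direction of bias. The positive half of the result rests on a correlation inequality: however many colliders two binary causes have, the strata in which the causes are negatively associated outweigh those in which they are positively associated. The negative half shows that, apart from paths of conflicting sign, there are exactly three obstructions. To our knowledge, neither the inequality nor the characterization has appeared before.

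Section \ref{sec:notation} sets out the diagrams and the measure of bias. Section \ref{sec:std} treats standardization, first in the \M\ structure with many colliders and then in general. Section \ref{sec:reg} treats regression and Mantel--Haenszel adjustment, and Section \ref{sec:disc} is a discussion. The proofs are in the Appendix.

\section{Notations, definitions and terms}\label{sec:notation}

The {\it measured} variables are the exposure $X$, the outcome $Y$ and a vector $Z$ of {\it covariates}, all with values in $\{0,1\}$. They are nodes of a causal directed acyclic graph $G$. The other nodes of $G$ are {\it hidden} variables. A hidden variable has no parents and has a specified finite number (at least two) of ordered levels. The covariates are pretreatment: $Y$ has no children, and $X$ has no child except possibly $Y$. Otherwise the arrows among measured variables are arbitrary.

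A hidden parent of $X$ is a {\it left cause}, and a hidden parent of $Y$ is a {\it right cause}. A variable that is either of these is a {\it terminal}, and one that is both is a {\it hidden confounder}. A {\it zigzag} between measured variables $V$ and $W$ is a path without repeated nodes of the form
\[
V\leftarrow U_0\rightarrow C_1\leftarrow U_1\rightarrow\cdots\rightarrow C_k\leftarrow U_k\rightarrow W,\qquad k\ge0,
\]
where the $U_i$ are hidden and the $C_i$ are covariates. The zigzags between $X$ and $Y$ are exactly the noncausal paths that are unblocked given $Z$. We call them {\it open paths}, and we call the covariates on them {\it open colliders}.

We make one further restriction on $G$ throughout: {\it no hidden confounder is a parent of an open collider}. This holds automatically in a semi-Markovian diagram, where each hidden variable has exactly two children and is drawn as a bidirected arc.

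Every arrow out of a hidden variable carries a sign. The {\it sign of an open path} with $k$ colliders is $(-1)^k$ times the product of the signs of its arrows. A {\it model} for $G$ consists of independent distributions for the hidden variables and a function $\P(V=1\mid\text{parents})$ for each measured $V$. This function must be increasing in each hidden parent with a positive arrow and decreasing in each hidden parent with a negative arrow, at all values of the other parents. Here and below, `increasing' and `decreasing' are meant weakly. We also require $0<\P(X=1\mid\text{parents})<1$. Nothing is assumed about interactions or about the effects of measured variables. Each measured variable is generated from its parents and its own independent noise term, and $Y(x)$ is the outcome with $X$ set to $x$.

The standardized risks and the bias of the standardized risk difference are
\[
\mu_x=\sum_z\P(Z=z)\,\P(Y=1\mid X=x,Z=z),\qquad \beta=(\mu_1-\mu_0)-\E\{Y(1)-Y(0)\}.
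\]
Inverse probability weighting with the true propensity score $e(Z)=\P(X=1\mid Z)$ has the same bias, since $\mu_1=\E\{XY/e(Z)\}$ and similarly for $\mu_0$.

For a collider $C$ of two binary causes we write $p_{c\mid ab}=\P(C=c\mid a,b)$ and
\[
\Delta(c)=p_{c\mid00}\,p_{c\mid11}-p_{c\mid10}\,p_{c\mid01}.
\]
This is the function that signs stratum-specific bias in Nguyen et al.\ (2019). Two mechanisms will recur. For an {\it AND gate}, $C=ab$, we have $\Delta(1)=0$ and $\Delta(0)=-1$. A {\it noisy AND gate} equals 1 if $a=b=1$ and is a fair coin otherwise; it has $\Delta(1)=1/4$ and $\Delta(0)=-1/4$.

\section{Bias due to standardization}\label{sec:std}

\subsection{Bias due to standardization over many colliders in the \M\ structure}

Consider a study in a claims database. People who readily seek care ($A$) are more often exposed, and people who are frail ($B$) more often have the outcome. Neither trait is recorded, but both raise the probability of each of many diagnosis codes $C_1,\dots,C_k$, and the analyst adjusts for all the codes. The odds ratio between $A$ and $B$ in a stratum is a product of $k$ interaction terms, so it can be very large in some strata and very small in others. The following theorem says that pooling always resolves the conflict the same way.

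\begin{theorem}[Many-collider \M-bias theorem]\label{thm:M}
Let $A$ and $B$ be independent, nonconstant binary variables. Let $A$ be the only parent of $X$, with risk difference $\textsc{rd}_{\rm left}$, and $B$ the only parent of $Y$, with risk difference $\textsc{rd}_{\rm right}$. Let $Z=(C_1,\dots,C_k)$, where each $C_j$ has parents $A$ and $B$, and $p^j_{1\mid ab}\in(0,1)$ is increasing in $a$ and $b$. Then
\[
\beta=\textsc{rd}_{\rm left}\cdot\textsc{rd}_{\rm right}\cdot\var(A)\cdot\var(B)\cdot h,
\]
where
\[
h=\sum_{x=0}^1\ \sum_{c\in\{0,1\}^k}\frac{\prod_jp^j_{c_j\mid00}\,p^j_{c_j\mid11}-\prod_jp^j_{c_j\mid10}\,p^j_{c_j\mid01}}{\P(Z=c,X=x)}\ \le\ 0.
\]
The inequality is strict if some $p^j_{1\mid ab}$ is strictly increasing in both arguments.
\end{theorem}

\subsection{Three structures in which the sign rule fails}\label{sec:ex}

In these examples $Y=g$ and $\P(X=1\mid\text{parents})=1/2+\varepsilon f$, where $f$ and $g$ are $\{0,1\}$-valued functions of hidden variables and covariates. Since $\beta=\E\{\cov(X,Y\mid Z)/\var(X\mid Z)\}$ when $X$ has no effect,
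\begin{equation}\label{eq:weak}
\beta=4\varepsilon\,\gamma+O(\varepsilon^2),\qquad \gamma=\E\,\cov(f,g\mid Z).
\end{equation}
So for small $\varepsilon>0$ a nonzero $\gamma$ gives the sign of the bias. All signed arrows below are positive. The first two computations use Lemma \ref{lm:chain} of the Appendix.

\medskip
\noindent{\it Example 1: colliders in series.} Take $X\leftarrow U_0\rightarrow C_1\leftarrow U_1\rightarrow C_2\leftarrow U_2\rightarrow Y$ with fair coins $U_i$, noisy AND gates, $f=U_0$ and $g=U_2$. The strata $11,10,01,00$ have probabilities $13/32$, $7/32$, $7/32$, $5/32$. The path is positive, but
\[
\gamma=\frac1{64}\cdot\frac1{16}\left(\frac{32}{13}-\frac{64}{7}+\frac{32}{5}\right)=-\frac1{3640}.
\]

\noindent{\it Example 2: feedback.} Take the \M\ structure with fair coins $A,B$, a noisy AND gate $C$, $f=A$ and $g=B$. Add a second covariate $W=B(1-C)$, a child of $B$ and $C$. It reveals $B$ exactly in the stratum where the bias is negative. The only open path is negative, but $\gamma=\P(C=1)\,\cov(A,B\mid C=1)=1/40$.

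\medskip
\noindent{\it Example 3: a cause with three levels.} Let $V\in\{0,1,2\}$ and $V'\in\{0,1\}$ be independent, with $\P(V=1)=\delta$, $\P(V=2)=\delta^3$ and $\P(V'=1)=3/4$. Give them two colliders with the following probabilities of equalling 1.
\[
\begin{array}{c|ccc}
C_1&V=0&V=1&V=2\\\hline
V'=0&0&\delta&\delta\\
V'=1&0&\delta&1
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
C_2&V=0&V=1&V=2\\\hline
V'=0&0&1/3&1/3\\
V'=1&2/3&2/3&2/3
\end{array}
\]
As $\delta\to0$, the posterior of $V$ concentrates on 1 when $C_1=1$ and on 0 when $C_1=0$. Hence $\P(V'=1\mid Z)$ tends to $6/7$, $3/5$, $1$, $1/2$ in the strata $11,10,01,00$. Its mean given $V=2$ tends to
\[
\frac34\left(\frac23\cdot\frac67+\frac13\cdot\frac35\right)+\frac14\left(\frac13\cdot1+\frac23\cdot\frac12\right)=\frac{313}{420}<\frac34 .
\]
Thus, for small $\delta$,
\begin{equation}\label{eq:three}
\E\{\P(V=2\mid Z)\,\P(V'=1\mid Z)\}<\P(V=2)\,\P(V'=1).
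\end{equation}
With $f=1\{V=2\}$ and $g=V'$ this says $\gamma>0$, although both open paths are negative. So Theorem \ref{thm:M} needs both causes to be binary.

\subsection{Bias due to standardization in general structures}

The main result is that every failure of the sign rule is of one of these three kinds.

\begin{theorem}[Standardization bias general theorem]\label{thm:main}
The bias satisfies $\beta\le0$ in every model for $G$ if and only if the following four conditions hold.
\begin{enumerate}
\item[(a)] Every open path is negative.
\item[(b)] No open path has more than one collider.
\item[(c)] If $C$ is an open collider and $W\ne C$ is a descendant of $C$, then $W$ is a covariate, and either no zigzag joins $W$ to $X$, or every zigzag from $W$ to $X$ or to $Y$ passes through $C$.
\item[(d)] If an open collider shares a right cause, as a parent, with another open collider, then exactly two of its parents are terminals, and both are binary.
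\end{enumerate}
In that case $\mu_1\le\E Y(1)$ and $\mu_0\ge\E Y(0)$ in every model. The same statements hold with the inequalities reversed and `positive' in (a).
\end{theorem}

Because each standardized risk is signed separately, the standardized risk ratio and odds ratio are biased in the same direction as the risk difference. Under (a)--(d), therefore, the bias from all open paths together cannot account for an adjusted estimate above the null.

The conditions allow any amount of measured confounding, and covariates that are not open colliders or their descendants may modify every mechanism. Hidden variables may have any number of levels, except where (d) applies. Condition (c) excludes the ``butterfly'' structure, in which an open collider is also a cause of $X$ and $Y$. If only $Y$ is affected, and additively, the conclusion is retained, since adding a function of $(X,Z)$ to $\P(Y=1\mid\text{parents})$ does not change $\mu_x-\E Y(x)$.

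The criterion can be checked in polynomial time. Condition (b) fails exactly when two covariate children of some hidden $U$ can be joined to $X$ and $Y$ by disjoint zigzags avoiding $U$, which is a maximum flow problem. Once (b) holds, the open paths can be listed, and (c) is a matter of reachability.

\begin{corollary}[Semi-Markovian corollary]\label{cor:semi}
In a semi-Markovian diagram, whatever the numbers of levels of the hidden variables, the direction of bias is determined by the signs if and only if all open paths have the same sign and (b) and (c) hold.
\end{corollary}

\begin{corollary}[Indeterminacy corollary]\label{cor:both}
If (b), (c) or (d) fails, then for every assignment of signs there are models with $\beta>0$ and models with $\beta<0$. They can be chosen with all probabilities positive and all signed effects strictly monotone.
\end{corollary}

\section{Bias due to regression and Mantel--Haenszel adjustment}\label{sec:reg}

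We now consider other ways of pooling the strata. Let $\theta_{\rm lin}$ and $\theta_{\rm logit}$ be the population coefficients of $X$ in the least squares and logistic regressions of $Y$ on $X$ with a separate intercept for each stratum of $Z$. Let $\theta_{\rm MH}$ be the logarithm of the population odds ratio of Mantel and Haenszel (1959). We do not assume that the association is constant across strata.

\begin{theorem}[Regression and Mantel--Haenszel theorem]\label{thm:reg}
Suppose (a)--(d) hold and $0<\P(Y=1\mid\mathrm{parents})<1$. Let $\tau(Z)=\E\{Y(1)-Y(0)\mid X=1,Z\}$ and
\[
\bar\tau=\frac{\E\{\var(X\mid Z)\,\tau(Z)\}}{\E\{\var(X\mid Z)\}}.
\]
Then $\theta_{\rm lin}\le\bar\tau$. If $\bar\tau\le0$, in particular if $X$ has no effect, then $\theta_{\rm lin}$, $\theta_{\rm logit}$ and $\theta_{\rm MH}$ are all nonpositive, and $\cov(X,Y\mid Z=z)\le0$ in at least one stratum.
\end{theorem}

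With one covariate, the logistic model here is the ordinary main-effects model. So Theorem \ref{thm:reg} gives the direction of logistic regression bias asked for by Nguyen et al.\ (2019). Its last clause extends their ``at least one level'' result, in weak form, to every diagram that satisfies the criterion.

\section{Discussion}\label{sec:disc}

We have characterized when the direction of bias from adjusting for binary pretreatment covariates can be read off a signed diagram. Interactions, which decide the sign within a stratum, are irrelevant to the sign of the standardized estimate exactly under (a)--(d). Having many colliders is not an obstacle. What matters is how they are connected.

Several questions remain. The criterion is complete for standardization; for the estimators of Section \ref{sec:reg} we claim only sufficiency, and only with saturated adjustment. We have not treated hidden confounders that are also parents of open colliders, or the extra information in signs on arrows out of measured variables. Finally, apart from Theorem \ref{thm:M} our results concern direction rather than magnitude. The reversals in Examples 1 and 3 are small, and it would be useful to know how large such reversals can be.

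\section*{References}
\begingroup\small\parindent0pt\parskip2pt
Allen, S. R. and O'Donnell, R. (2014). Conditioning and covariance on caterpillars. arXiv:1407.4423.

Ding, P. and Miratrix, L. W. (2015). To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. {\it J. Causal Inference} 3, 41--57.

Ding, P., VanderWeele, T. J. and Robins, J. M. (2017). Instrumental variables as bias amplifiers with general outcome and confounding. {\it Biometrika} 104, 291--302.

Druzdzel, M. J. and Henrion, M. (1993). Intercausal reasoning with uninstantiated ancestor nodes. {\it Proc. Ninth Conference on Uncertainty in Artificial Intelligence}. arXiv:1303.1492.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. {\it Ann. Math. Statist.} 38, 1466--1474.

Gkatzionis, A., Seaman, S. R., Hughes, R. A. and Tilling, K. (2023). Relationship between collider bias and interactions on the log-additive scale. arXiv:2308.00568.

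Greenland, S. (2003). Quantifying biases in causal models: classical confounding vs collider-stratification bias. {\it Epidemiology} 14, 300--306.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. {\it Proc. Cambridge Philos. Soc.} 56, 13--20.

Jiang, Z. and Ding, P. (2017). The directions of selection bias. {\it Statist. Probab. Lett.} 125, 104--109.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. {\it J. Natl. Cancer Inst.} 22, 719--748.

Nguyen, T. Q., Dafoe, A. and Ogburn, E. L. (2019). The magnitude and direction of collider bias for binary variables. {\it Epidemiologic Methods} 8. arXiv:1609.00606.

Pearl, J. (2009). {\it Causality}, 2nd ed. Cambridge University Press.

Pe\~na, J. M. (2023). Factorization of the partial covariance in singly-connected path diagrams. {\it Proc. Mach. Learn. Res.} 213.

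Rubin, D. B. (2009). Should observational studies be designed to allow lack of balance in covariate distributions across treatment groups? {\it Statist. Med.} 28, 1420--1423.

VanderWeele, T. J., Hern\'an, M. A. and Robins, J. M. (2008). Causal directed acyclic graphs and the direction of unmeasured confounding bias. {\it Epidemiology} 19, 720--728.

VanderWeele, T. J. and Robins, J. M. (2009). Minimal sufficient causation and directed acyclic graphs. {\it Ann. Statist.} 37, 1437--1465.

VanderWeele, T. J. and Robins, J. M. (2010). Signed directed acyclic graphs for causal inference. {\it J. R. Statist. Soc. B} 72, 111--127.

Wellman, M. P. and Henrion, M. (1993). Explaining ``explaining away''. {\it IEEE Trans. Pattern Anal. Mach. Intell.} 15, 287--292.
\par\endgroup

\section*{Appendix}

Five lemmas come first, followed by the proofs of the theorems and corollaries. Call a finite-valued variable $R$ a {\it marker} of a vector $U$ if, for each value $r$, the likelihood $L(r\mid u)=\P(R=r\mid U=u)$ is either increasing in all coordinates of $u$ ($r$ is {\it high}) or decreasing in all of them ($r$ is {\it low}). A binary variable with positive arrows from $U$ is a marker of $U$. The notation $p_{r\mid ab}$ and $\Delta(r)$ extends to markers of two binary variables.

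\begin{lemma}[Harris, 1960; Esary et al., 1967]\label{lm:harris}
Two increasing functions of a finite collection of independent, finite-valued, ordered variables have nonnegative covariance.
\end{lemma}

\begin{lemma}\label{lm:one}
Let $R$ be a marker of two binary variables, with all $p_{r\mid ab}>0$. Let $m(r)=\sum_{a,b}\rho_{ab}\,p_{r\mid ab}$, where the $\rho_{ab}\ge0$ are not all zero. Then $\sum_r\Delta(r)/m(r)\le0$. The inequality is strict if all $\rho_{ab}>0$ and, for some $r$, both $p_{r\mid10}$ and $p_{r\mid01}$ lie strictly between $p_{r\mid00}$ and $p_{r\mid11}$.
\end{lemma}

\begin{proof}
Rescale so that $\sum\rho_{ab}=1$, and put $d_{ab}(r)=p_{r\mid ab}-m(r)$. Each $d_{ab}$ sums to zero over $r$, so
\[
\sum_r\frac{\Delta(r)}{m(r)}=\sum_r\frac{d_{00}(r)d_{11}(r)-d_{10}(r)d_{01}(r)}{m(r)}.
\]
For each $r$, the interval with endpoints $d_{00}(r)$ and $d_{11}(r)$ contains $0$, $d_{10}(r)$ and $d_{01}(r)$. On an interval containing 0, the smallest product of two points is the product of the endpoints. So every term on the right is nonpositive. In the strict case all three points are interior for some $r$, and that term is negative.
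\end{proof}

\begin{lemma}\label{lm:chain}
Let $U_0,\dots,U_k$ be independent binary variables, and let $C_i$ have parents $U_{i-1}$ and $U_i$. Then
\[
\P(c)^2\,\cov(U_0,U_k\mid c)=\prod_{i=0}^k\var(U_i)\prod_{i=1}^k\Delta_i(c_i).
\]
\end{lemma}

\begin{proof}
The left side is the determinant of the matrix $\P(U_0=a,U_k=b,C=c)$. This matrix is the alternating product of the diagonal matrices of the distributions of the $U_i$ and the matrices $(p^i_{c_i\mid ab})$.
\end{proof}

The $C_i$ need not be binary here. The case $k=1$ is in Theorem 1 of Nguyen et al.\ (2019), and Allen and O'Donnell (2014) give a related formula for trees.

\begin{lemma}\label{lm:star}
Let $U$ consist of independent variables, grouped into blocks. Each block is either a single ordered variable or a \emph{star}, made of a binary center and binary leaves. Let $R=(R_1,\dots,R_k)$ be independent given $U$, where each $R_j$ is a marker, with positive likelihood, of the center and one leaf of some star. A leaf may have several markers. Let $f>0$ and $g$ be functions of $U$ such that:
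\begin{itemize}
\item in each single-variable block, $f$ is increasing and $g$ is decreasing;
\item in each star, both are increasing, one of them does not depend on the leaves, and the other does not depend on the center.
\end{itemize}
Then $\E\{\cov(f,g\mid R)/\E(f\mid R)\}\le0$.
\end{lemma}

\begin{proof}
Write $r_{-j}$ for $r$ without its $j$th coordinate. We show that there are functions $H_j\ge0$ with
\begin{equation}\label{eq:key}
\P(r)^2\,\cov(f,g\mid r)\le\sum_j\Delta_j(r_j)\,H_j(r_{-j}).
\end{equation}
This suffices. Indeed, the expectation in the lemma is $\sum_r\P(r)^2\cov(f,g\mid r)/m(r)$, where $m(r)=\E\{f(U)\prod_jL_j(r_j\mid U)\}$. For fixed $r_{-j}$, the function $m$ has the form in Lemma \ref{lm:one}, so $\sum_{r_j}\Delta_j(r_j)/m(r)\le0$.

First take a single star with center $W$. As \eqref{eq:key} is symmetric in $f$ and $g$, suppose $f=f(W)$. Let $r^i$ collect the markers of leaf $i$. Then
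\[
\P(r)^2\cov(f,g\mid r)=\{f(1)-f(0)\}\var(W)\prod_i\P(r^i\mid W=0)\P(r^i\mid W=1)\cdot\{\E(g\mid r,W=1)-\E(g\mid r,W=0)\}.
\]
Given $r$ and $W=w$ the leaves are independent, and leaf $i$ equals 1 with a probability $q_i^w$ that depends on $r$ only through $r^i$. Changing $q_i^0$ to $q_i^1$ one leaf at a time writes the last factor as $\sum_i(q_i^1-q_i^0)\,d_i$, where $d_i\ge0$ does not depend on $r^i$. By Bayes' rule,
\[
\P(r^i\mid W=0)\,\P(r^i\mid W=1)\,(q_i^1-q_i^0)=\var(\text{leaf }i)\Big(\prod_js_j-\prod_jt_j\Big),
\]
where $j$ runs over the markers of leaf $i$, $s_j=p^j_{r_j\mid00}p^j_{r_j\mid11}$ and $t_j=p^j_{r_j\mid10}p^j_{r_j\mid01}$. Finally,
\begin{equation}\label{eq:tel}
\prod_js_j-\prod_jt_j=\sum_j\Delta_j(r_j)\prod_{l<j}s_l\prod_{l>j}t_l .
\end{equation}
Together these give \eqref{eq:key}, with equality.

In general the blocks are independent given $r$, and $\P(r)$ is a product over the stars. Let $U'$ be an independent copy of $U$ given $r$. Let $U^{(b)}$ take its first $b$ blocks from $U'$ and the rest from $U$. Then
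\[
\cov(f,g\mid r)=\sum_b\E\big[f(U)\{g(U^{(b-1)})-g(U^{(b)})\}\mid r\big].
\]
Fix the blocks other than $b$ in both copies. This shows that the $b$th term is an average of conditional covariances, within block $b$, of a section of $f$ and a section of $g$. The weights of the average do not involve the markers of block $b$. For a single-variable block the covariances are nonpositive by Lemma \ref{lm:harris}. For a star the previous paragraph applies to each of them. Summing over $b$ gives \eqref{eq:key}.
\end{proof}

For the last lemma, let $H$ be the undirected graph on the hidden variables and covariates whose edges are the arrows from hidden variables to covariates. Its connected components are {\it clusters}. The components that remain after deleting the terminals are {\it pieces}. A cluster is {\it free} if it has no left cause. It is {\it active} if it has an open collider, or equivalently a left cause and a different right cause. A hidden confounder is the only terminal of its cluster, since a path from it to another terminal would make one of its children an open collider. In particular, active clusters contain no hidden confounders.

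\begin{lemma}\label{lm:graph}
Suppose (b) holds.
\begin{enumerate}
\item[(i)] In an active cluster, each piece either is adjacent to only one terminal, or meets the terminals through a single node, which is an open collider.
\item[(ii)] A cluster with two or more open colliders has only one left cause or only one right cause.
\item[(iii)] Condition (c) says that every descendant of an open collider $C$ is a covariate in the piece of $C$ or in a free cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
By (b), every path of $H$ from a left cause $s$ to a different right cause $t$ has exactly one covariate. So any such $s$ and $t$ in one cluster have a common child, which is an open collider.

(i) Let $Q$ be a path between distinct terminals of an active cluster, with no terminal in its interior. We claim that its interior is a single open collider. This is clear if the ends are on opposite sides. Suppose they are left causes $s,s'$; the case of right causes is symmetric. Take a right cause $t$ of the cluster and a common child $C$ of $s$ and $t$. If $C\notin Q$, then $Q$ followed by $C,t$ is a path from $s'$ to $t$ with at least two covariates. So $C\in Q$. Following $Q$ from either end to $C$ and then going to $t$ shows that $Q$ has no other covariate, which proves the claim. Now if two distinct terminals are adjacent to nodes $D,D'$ of one piece, the claim shows that $D=D'$ is an open collider. Any further edge from a terminal to the piece has a different terminal from one of these two edges, so it also ends at $D$.

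(ii) By (i), the terminals and open colliders of the cluster form a connected graph. So two open colliders share a terminal, by symmetry a right cause $t$. Suppose there is another right cause $t'$. Let $C\ne C'$ be any open colliders adjacent to $t$, with left parents $s,s'$. Then $t'$ is not adjacent to $C$, because of the path $s',C',t,C,t'$, and likewise not to $C'$. So $s$ and $t'$ have a common child $C''\notin\{C,C'\}$. If $s\ne s'$, the path $s',C',t,C,s,C'',t'$ contradicts (b). Hence all open colliders adjacent to $t$ have the same single left parent. Every left cause has a common child with $t$, so there is only one left cause.

(iii) No zigzag joins a covariate $W$ to $X$ exactly when its cluster is free. If $W$ is in the piece of $C$, then by (i) every path from $W$ to a terminal passes through $C$. Conversely, if the cluster of $W$ has a terminal and all such paths pass through $C$, then a shortest one shows that $W$ is in the piece of $C$.
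\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:M}]
We have $\cov(X,Y\mid c)=\textsc{rd}_{\rm left}\,\textsc{rd}_{\rm right}\,\cov(A,B\mid c)$ and
\[
\beta=\sum_c\P(c)\frac{\cov(X,Y\mid c)}{e(c)\{1-e(c)\}}=\sum_x\sum_c\frac{\P(c)^2\cov(X,Y\mid c)}{\P(c,X=x)}.
\]
Lemma \ref{lm:chain}, with $Z$ treated as one collider, gives the formula. Expand the numerator of $h$ by \eqref{eq:tel}. In the $j$th term, sum over $c_j$ first. As a function of $c_j$, $\P(c,X=x)$ has the form of $m$ in Lemma \ref{lm:one}, with all $\rho_{ab}>0$. That lemma gives both inequalities.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}: sufficiency]
Reverse-coding $Y$ changes the sign of $\beta$ and of every open path, so only the negative version needs proof, here and for necessity.

\medskip\noindent\underline{Step 1: recoding.} Reverse-code hidden variables so that every signed arrow into $X$ is positive, and so is every arrow into $Y$ from a right cause that is not a hidden confounder. By (a), the arrows from hidden confounders into $Y$ are then negative, and all arrows from terminals into a given open collider have the same sign. Reverse-code open colliders so that this sign is positive.

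\medskip\noindent\underline{Step 2: reduction to independent terminals and markers.} Let $C_1,\dots,C_k$ be the open colliders. By Lemma \ref{lm:graph}(iii) the covariates split into the following sets:
\begin{itemize}
\item $Z^0$, those that are neither open colliders nor their descendants;
\item $R_j$, consisting of $C_j$ and its descendants in its own piece, for $j=1,\dots,k$;
\item $Z^1$, the descendants of open colliders that lie in free clusters.
\end{itemize}
The covariate parents of $X$, of $Y$, of each $C_j$ and of each member of $Z^0$ lie in $Z^0$. Let $F$ consist of $Z^0$, the hidden variables of the free clusters, and the noise terms of $Z^1$. Then $(F,Z)$ and $(F,R)$ determine each other. At a fixed value of $Z$, the joint density of the hidden variables and these noise terms factorizes over clusters. Since no left cause is in a free cluster, $\P(X=1\mid F,R)=e(Z)$.

From now on we condition on $F$. Let $U$ consist of the terminals of the active clusters and the hidden confounders. Let $N_j$ be the hidden variables in the piece of $C_j$. The likelihood of $Z^0$ is a product over pieces. By Lemma \ref{lm:graph}(i), the factor for the piece of $C_j$ involves no terminal, and every other factor involves at most one member of $U$. Hence the members of $U$ and the vectors $N_j$ are mutually independent. They are also independent of the remaining left causes, which lie in clusters without right causes and which we average out. So
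\[
\P(X=1\mid U,R)=f(U),\qquad \E\{Y(x)\mid U,R,X\}=g_x(U).
\]
Here $0<f<1$ is an increasing function of the left causes, and $g_x$ is a function of the right causes that is decreasing in hidden confounders and increasing in the others.

No member of $R_j$ descends from an open collider other than $C_j$. So, given $F$, the vector $R_j$ is a function of $C_j$, $N_j$ and the noise terms of its other members. Thus the $R_j$ are independent given $U$, and
\[
L_j(r\mid u)=\sum_n\P(N_j=n)\,\P(C_j=c\mid u,n)\,\P(R_j=r\mid c,n),
\]
where $c$ is the $C_j$-coordinate of $r$. This is increasing in $u$ if $c=1$ and decreasing if $c=0$. So $R_j$ is a marker of the terminal parents of $C_j$.

With $e(R)=\E(f\mid R)$, it now suffices to prove, for $g=g_1$, that
\begin{equation}\label{eq:goal}
\E\{f(U)\,g(U)/e(R)\}\le\E g(U).
\end{equation}
Averaging \eqref{eq:goal} over $F$ gives $\mu_1\le\E Y(1)$. Reversing the order of every member of $U$ and replacing $(f,g)$ by $(1-f,1-g_0)$ preserves all the properties above, and then \eqref{eq:goal} gives $\mu_0\ge\E Y(0)$. We may assume all $L_j>0$: mixing $L_j$ with a uniform distribution leaves it a marker, and the left side of \eqref{eq:goal} is continuous because $f$ is bounded away from zero.

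\medskip\noindent\underline{Step 3: colliders that share no right cause.} Call an open collider {\it linked} if it shares a right cause with another open collider, and {\it lone} otherwise. Let $C_j$ be lone. By Lemma \ref{lm:graph}(ii), either it is the only open collider of its cluster, or that cluster has a single left cause. In both cases, given $R_{-j}$, the terminal parents of $C_j$ are independent of each other and of the other arguments of $f$. Put $e_j(r_{-j})=\E(f\mid R_{-j}=r_{-j})$. By Lemma \ref{lm:harris}, applied to $f$ and $L_j(r_j\mid\cdot)$ given $r_{-j}$, we have $e(r)\ge e_j(r_{-j})$ when $r_j$ is high and $e(r)\le e_j(r_{-j})$ when $r_j$ is low. Now consider
\[
w(u)=\E\{1/e(R)\mid U=u\}=\sum_{r_{-j}}\prod_{l\ne j}L_l(r_l\mid u)\left[\frac1{e_j(r_{-j})}+\sum_{r_j}\left\{\frac1{e(r)}-\frac1{e_j(r_{-j})}\right\}L_j(r_j\mid u)\right].
\]
Every term of the inner sum is decreasing in $u$, and the right parents of $C_j$ enter nowhere else. So $w$ is decreasing in the right parents of every lone collider. In those variables $g$ is increasing and $f$ is constant. Let $\bar g$ be $g$ with those variables averaged out. By Lemma \ref{lm:harris},
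\[
\E\{fg/e(R)\}=\E(fwg)\le\E(fw\bar g)=\E g+\E\{\cov(f,\bar g\mid R)/e(R)\}.
\]

\medskip\noindent\underline{Step 4: linked colliders.} By (d), each linked collider has exactly two terminal parents, a binary left cause and a binary right cause. By Lemma \ref{lm:graph}(ii), these parents form one star in each cluster that has linked colliders. The function $\bar g$ depends only on right causes in the stars and on hidden confounders.

Condition on the markers of the lone colliders. A lone collider can touch a star only at its center, which is then the single left cause of the cluster. So the variables of the stars and the hidden confounders remain mutually independent. They are also independent of the other left causes, which we average out of $f$. Lemma \ref{lm:star} now gives $\E\{\cov(f,\bar g\mid R)/e(R)\}\le0$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}: necessity]
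For each failure we construct a model with no exposure effect and $\beta>0$. Covariates that are not mentioned are constant, and mechanisms ignore the parents that are not mentioned. Hidden variables are fair coins on their two lowest levels unless stated otherwise, and mechanisms treat unused levels like the highest level in use. Where only $f$ and $g$ are specified, we use \eqref{eq:weak}.

\medskip\noindent\underline{(a) or (b) fails.} Take an open path with hidden variables $U_0,\dots,U_k$. Reverse-code its nodes, including $Y$ if necessary, so that all its arrows are positive. Its sign is then $(-1)^k$. Let $f=U_0$ and $g=U_k$. With AND gates at all colliders, Lemma \ref{lm:chain} shows that only the all-zero stratum contributes, and that $\gamma$ has the sign of the path. This settles the failure of (a).

If $k\ge2$, change $C_1$ and $C_2$ to noisy AND gates. Only strata in the event $K=\{C_3=\dots=C_k=0\}$ contribute. Choose the distribution of $U_2$ so that it is a fair coin given $K$. On $K$,
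\[
\cov(U_0,U_k\mid Z)=b\cdot\cov(U_0,U_2\mid Z),\qquad b=\E(U_k\mid U_2=1,K)-\E(U_k\mid U_2=0,K),
\]
and $b$ has sign $(-1)^{k-2}$ by Lemma \ref{lm:chain}. By Example 1, $\gamma=-\P(K)\,b/3640$, which is opposite to the sign of the path. So both signs occur when (b) fails.

From now on (a) and (b) hold, and we recode as in Step 1.

\medskip\noindent\underline{(c) fails.} Take a directed path from an open collider $C$ to a node $W$ that violates (c), with no earlier violator on it. Let the interior nodes copy $C$. They do not change the strata, and they let the mechanism of $W$ depend on $C$. Let $A$ and $B$ be a left and a right parent of $C$, and let $C$ be their noisy AND gate.

If $W=X$, take $f=AC$ and $g=B$. If $W=Y$, take $f=A$ and $g=BC$. In both cases $\gamma=\P(C=1)\cov(A,B\mid C=1)>0$.

Otherwise, by Lemma \ref{lm:graph}(iii), $W$ lies in a cluster that is not free, outside the piece of $C$. Choose a path $N_0,D_1,N_1,\dots,N_{m-1},D_m=W$ in $H$ as follows. If $W$ is in the cluster of $C$, take a shortest path to $W$ from the set of terminal parents of $C$, and choose $A,B$ so that $N_0$ is one of them. If not, let $N_0$ be any left cause in the cluster of $W$. The path avoids the piece of $C$ and the free clusters, so it avoids the nodes that copy $C$. It contains no parent of $C$ except possibly $N_0$. Recode its other nodes so that its arrows are positive. Put $D_i=N_{i-1}N_i$ for $i<m$, and $W=N_{m-1}\cdot1\{C=c^*\}$, with $c^*$ to be chosen. Define
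\[
M_{c^*}=\E(N_0\mid D_1,\dots,D_{m-1},N_{m-1}),\qquad M_{1-c^*}=\E(N_0\mid D_1,\dots,D_{m-1}).
\]
By Lemma \ref{lm:chain}, $N_0$ and $N_{m-1}$ are dependent given $D_1=\dots=D_{m-1}=0$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\E\phi(M_{c^*})>\E\phi(M_{1-c^*})\quad\text{for every strictly convex }\phi.
\end{equation}

Suppose $W$ is in the cluster of $C$. Let the member of $\{A,B\}$ other than $N_0$ equal 1 with probability $\delta$, and take $f=A$, $g=B$. In a stratum $(c,d)$, let $\lambda_u$ be the likelihood of $d=(d_1,\dots,d_m)$ at $N_0=u$, under the mechanism selected by $c$. By Lemma \ref{lm:chain}, the stratum contributes $\delta(1-\delta)\Delta(c)\lambda_0\lambda_1/\{4\P(c,d)\}$ to $\gamma$. As $\delta\to0$, $\P(c,d)\to(\lambda_0+\lambda_1)/4$. Since $M_c=\lambda_1/(\lambda_0+\lambda_1)$,
\[
\gamma/\delta\to\tfrac12\big[\E\{M_1(1-M_1)\}-\E\{M_0(1-M_0)\}\big].
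\]
This is positive for $c^*=0$, by \eqref{eq:jensen}.

Suppose $W$ is in another cluster. Take $\P(A=1)=\delta$, $Y=B$ and $\P(X=1\mid\text{parents})=1/4+N_0/2+\varepsilon A$. Given $Z$, the variable $N_0$ is independent of $(A,B)$. So, as $\varepsilon\to0$,
\[
\beta/\varepsilon\to\sum_c\P(C=c)\,\cov(A,B\mid C=c)\,\E\phi(M_c)=\frac\delta8\{\E\phi(M_1)-\E\phi(M_0)\}+O(\delta^2),
\]
where $\phi(t)=1/\{(1/4+t/2)(3/4-t/2)\}$. By \eqref{eq:jensen}, this is positive for $c^*=1$ and small $\delta$.

\medskip\noindent\underline{(d) fails.} Let $C_1$ violate (d), sharing the right cause $B$ with the open collider $C_2$. Let $A_2$ be a left parent of $C_2$. Then $B$ is the only right parent of $C_1$, since another one, $B'$, would give the path $A_2,C_2,B,C_1,B'$. So at least one of the following holds.
\begin{enumerate}
\item $B$ has at least three levels. Let $A_1$ be any left parent of $C_1$.
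\item $C_1$ has a left parent with at least three levels. Call it $A_1$.
\item $C_1$ has two left parents $A',A''$. Neither is $A_2$; for example, $A''=A_2$ would give the path $A',C_1,A_2,C_2,B$. Let $A_1=A'+A''\in\{0,1,2\}$.
\end{enumerate}
Write $A=(A_1,A_2)$, or $A=A_1$ if $A_1$ and $A_2$ are the same node. We use Example 3, with $\delta$ fixed so that \eqref{eq:three} holds, to define an auxiliary distribution $\nu$ for $A$, the distribution of $B$, and the mechanisms of $C_1$ and $C_2$.
\begin{itemize}
\item In case 1, identify $B$ with $V$ and both $A_i$ with $V'$, and let $Y=1\{B=2\}$.
\item In cases 2 and 3, identify $B$ with $V'$, $A_1$ with $V$, and $A_2$ (if it is a different node) with $1\{V\ge1\}$, and let $Y=B$.
\end{itemize}
The second table of Example 3 depends on $V$ only through $1\{V\ge1\}$. So in all cases $C_i$ has an increasing mechanism in $(A_i,B)$. Let $\psi(z)$ be the conditional mean of $Y$ given $Z=z$ when $A\sim\nu$, and let $a^*$ be the largest value of $A$. Inequality \eqref{eq:three} says that
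\[
\E\{\psi(Z)\mid A=a^*\}<\E Y .
\]
All four strata have positive probability under $\nu$. So we may perturb $\nu$ to be positive at every point of the product of the ranges of the coordinates of $A$, and keep this inequality.

For the actual model, give the left causes in use independent distributions, with the probability of level $a$ proportional to $\eta^{-a}$. Let $\pi$ be the resulting distribution of $A$. For small $\eta>0$ the ratio $\nu/\pi$ is decreasing, and $\E\psi(Z)<\E Y$, because $\pi$ concentrates on $a^*$. Fix such an $\eta$ and put $\P(X=0\mid A)=\varepsilon\,\nu(A)/\pi(A)$. Given $X=0$, $A$ has distribution $\nu$ and is independent of $B$, so $\mu_0=\E\psi(Z)$. As $\varepsilon\to0$, $\mu_1\to\E Y$. Hence $\beta>0$ for small $\varepsilon$.
\end{proof}

\begin{proof}[\bf Proof of Corollaries \ref{cor:semi} and \ref{cor:both}]
In a semi-Markovian diagram a right cause has at most one covariate child, so (d) is vacuous. This gives the first corollary. For the second, (b)--(d) do not involve the signs, so the two versions of Theorem \ref{thm:main} give models with $\beta>0$ and with $\beta<0$. Mix each distribution and mechanism with a small multiple of a positive, strictly monotone one. The sign of $\beta$ is preserved, since $\beta$ is continuous in the model while $\P(X=1\mid\text{parents})$ stays away from 0 and 1.
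\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:reg}]
Replace $\P(X=1\mid\text{parents})$ by $(1-\varepsilon)/2+\varepsilon\P(X=1\mid\text{parents})$, and replace $Y$ by $Y(0)$. This is a model for $G$. Its bias is $4\varepsilon\,\E\,\cov\{X,Y(0)\mid Z\}+O(\varepsilon^2)$, where the covariance refers to the original model. Theorem \ref{thm:main} therefore gives $\E\,\cov\{X,Y(0)\mid Z\}\le0$. Put $\Gamma=\E\,\cov(X,Y\mid Z)$. Since
\[
\cov(X,Y\mid Z)=\cov\{X,Y(0)\mid Z\}+\var(X\mid Z)\,\tau(Z)
\]
and $\theta_{\rm lin}=\Gamma/\E\,\var(X\mid Z)$, we get $\theta_{\rm lin}\le\bar\tau$.

If $\bar\tau\le0$ then $\Gamma\le0$, so some stratum has nonpositive covariance. With $\pi_{xyz}=\P(X=x,Y=y,Z=z)$, the Mantel--Haenszel odds ratio is the ratio of $\sum_z\pi_{11z}\pi_{00z}/\P(z)$ to $\sum_z\pi_{10z}\pi_{01z}/\P(z)$. These two sums differ by $\Gamma$, so $\theta_{\rm MH}\le0$. Finally, the logistic profile log-likelihood
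\[
\ell(\theta)=\max_\alpha\E\big\{Y(\alpha_Z+\theta X)-\log(1+\exp(\alpha_Z+\theta X))\big\}
\]
is smooth and strictly concave and attains its maximum, because all four cells of every nonempty stratum are positive. Its derivative at 0 is $\E[X\{Y-\E(Y\mid Z)\}]=\Gamma$. Hence $\theta_{\rm logit}\le0$.
\end{proof}

\end{document}
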